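# A Threshold for Attaining the Entropy Bound in Resource-Constrained Systems with Batches of Distinct Requests

Claude

*Autonomous unpublished manuscript*

**Abstract**—A resource-constrained system activates $M$ of its objects. It succeeds if these include a batch of $k<M$ distinct objects drawn successively from a popularity distribution. If the batch has entropy $H'$, error-free operation needs at least $H'-\log\binom Mk$ nats of information about it. We ask when exactly this amount suffices. Let $n^*$ be the least $n\ge M$ such that it suffices for every distribution whose probabilities are all below $1/n$. For $k=1$ it is classical that $n^*=M$. We prove that
$$n^*=M+\xi_k\sqrt M+o(\sqrt{kM})\qquad\text{as }k/M\to0,$$
where $\xi_k$ is the largest zero of the probabilists' Hermite polynomial of degree $\lceil k/2\rceil$. We also prove that $n^*-M$ has order $\sqrt{kM}$ for all $3\le k<M$. Under our sufficient conditions, the entropy bound is the exact trade-off between information and error at all sufficiently small error probabilities. Applications to prefetching and to hiding requests among decoys are given.

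## I. Introduction

A communication system often has to commit its resources before it knows what will be asked of it. A proxy server, for instance, stores $M$ of $N$ webpages, and a user then asks for $k$ pages. If too many requests fail, the designer can collect information about the coming requests. Entropy bounds tell us how much information is necessary. In this paper, we ask when that amount is also sufficient.

For a single request the question is well understood. Relations between entropy and error probability were studied in [2] and applied to prefetching in [3]. Erokhin [4] and Ho and Verdú [5] found the exact trade-off for a given source and one guess, and Sakai [6] extended it to arbitrary lists of guesses. For a batch, however, the list is not arbitrary. It must consist of all $k$-subsets of one $M$-set.

This restriction leads to fractional decompositions of weighted hypergraphs into cliques. The closest work we know is that of Montgomery [7] and of Delcourt, Lesgourgues and Postle [8] on dense graphs and hypergraphs. The weighted criterion [8, Cor. 2.5] uses $kM$ objects and allows any weights in $[1-\binom{kM}{k}^{-1},1]$. Our weights come from a structured family, but their ratios are unbounded, and $M+O(\sqrt{kM})$ objects can suffice. As in [8], we first decompose into cliques of random size, some of which are too small. We handle the small ones by a different, analytic method.

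That method borrows three ideas. Duality and the moment problem were applied to $k$-wise independent bits in [9], and [10] showed that the sum of $N$ such fair bits can be confined to within $O(\sqrt{kN})$ of its mean. Treating the noise operator as a polynomial in its parameter is a known device; see [11]. The description of successive sampling by exponential clocks is also classical [12].

Our starting point is the model of Lam, Geng and Li [1], whose bounds are meant to guide the decision to collect more information. They treat $k$ requests as a single request to a system with $\binom Nk$ objects, of which $\binom Mk$ are active. To our knowledge, it has not been asked whether information can bring a given system to the resulting bound. We contribute: 1) the asymptotically exact threshold for this when $k=o(M)$; 2) the order of its excess over $M$ for all $3\le k<M$; 3) the exact information requirement at small error probabilities under our sufficient conditions; and 4) a positivity theorem for low-degree polynomials of independent bits with unequal means and large total variance.

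Section II sets up the model. Section III gives sufficient and necessary conditions for attaining the bound, and Section IV combines them. Applications follow in Section V, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

The objects form the set $A=\{1,\dots,N\}$ and have probabilities $p_i>0$ with sum one. Throughout, $1\le k<M<N$, and logarithms are natural.

Following the *unique case* of [1], we draw $k$ objects one after another. Each draw chooses among the remaining objects in proportion to $p_i$. The unordered result $S$ is the *batch*. Put
$$H'=H(S),\qquad N'=\binom Nk,\qquad M'=\binom Mk .$$
The algorithm sees an observation $V$, jointly distributed with $S$, and selects a set $B=B(V)$ of $M$ objects. Its error probability is $\Pr\{S\not\subseteq B\}$.

**Definition 1 (Information requirement).** $R(\pi)$ is the least mutual information $I(S;V)$ over all observations and algorithms with error probability at most $\pi$.

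The maximum entropy of [1, Cor. 1] and [3], taken with $N'$ and $M'$, is
$$H_{\max}(\pi)=(1-\pi)\log\frac{M'}{1-\pi}+\pi\log\frac{N'-M'}{\pi}.$$
It gives the list form of Fano's inequality,
$$R(\pi)\ge H'-H_{\max}(\pi),\qquad 0\le\pi\le1-M'/N'. \tag{1}$$

**Definition 2 (Tightness).** The distribution $p$ is *tight* if equality holds in (1) at $\pi=0$, that is, if $R(0)=H'-\log M'$.

**Definition 3 (Threshold).** $n^*(M,k)$ is the least real $n\ge M$ such that every $p$ with $\max_ip_i<1/n$, on any number of objects, is tight.

## III. Attainable Entropies

We first express tightness through polynomials, and then bound the threshold from both sides.

### A. Preliminaries

We identify sets with their indicator vectors. The letter $C$ denotes an absolute constant that may change between occurrences. Table I collects the other notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
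| $x$, $E_w$ | Independent bits with means $w\in[0,1]^N$, and their expectation |
| $\lvert x\rvert$, $\lvert w\rvert$ | Sums of coordinates |
| $v_i$, $\sigma^2$ | $w_i(1-w_i)$ and $\sum_iv_i$ |
| $\lVert\Phi\rVert_w$ | $E_w\lvert\Phi(x)\rvert$ |
| $G$, $\varphi$ | A standard normal variable and its density |
| $\mathrm{He}_j$ | Hermite polynomials, $e^{sz-s^2/2}=\sum_j\mathrm{He}_j(z)s^j/j!$ |
| $\xi_k$ | Largest zero of $\mathrm{He}_{\lceil k/2\rceil}$ |
| $(y)_j$ | $y(y-1)\cdots(y-j+1)$ |

We use the following classical facts [13]–[15].

- **(H1)** $E[\mathrm{He}_i(G)\mathrm{He}_j(G)]=j!\,\delta_{ij}$, and $|\mathrm{He}_j(z)|\le\sqrt{j!}\,e^{z^2/4}$ for real $z$.
- **(H2)** The zeros of $\mathrm{He}_r$ are symmetric about $0$ and lie in $[-2\sqrt r,2\sqrt r]$. They carry a probability law, the $r$-point Gauss rule, with the moments of $G$ up to order $2r-1$.
- **(H3)** As $r\to\infty$, the empirical law of these zeros, divided by $\sqrt r$, tends to the semicircle law $\mu$ on $[-2,2]$. For $|\alpha|\le2$, we have $\int\log|u+\alpha|\,d\mu(u)=\alpha^2/4-1/2$.

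In particular, $\xi_k\le2\sqrt k$, and $\xi_k\sim\sqrt{2k}$ as $k\to\infty$.

Let $\mathcal F$ be the cone of real multilinear polynomials in $N$ variables that are homogeneous of degree $k$ and nonnegative at every $M$-set. By averaging over $M$-subsets, they are also nonnegative at every larger set.

**Lemma 1.** *The following are equivalent:*

*(i) $p$ is tight;*

*(ii) $S$ is distributed as a uniformly chosen $k$-subset of a random $M$-set;*

*(iii) $E\Phi(S)\ge0$ for all $\Phi\in\mathcal F$.*

*If $E\Phi(S)>0$ for all nonzero $\Phi\in\mathcal F$, then equality holds in (1) for all sufficiently small $\pi\ge0$.*

### B. Sufficient Conditions

A multilinear polynomial satisfies $E_w\Phi(x)=\Phi(w)$. We need estimates that remain uniform when some $w_i$ are close to $0$ or $1$.

**Lemma 2.** *Let $\Phi$ be real and multilinear of degree at most $k$, and let $w\in[0,1]^N$.*

*(a) For $a\in[-1,1]^N$,*
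$$E_w\big[|\Phi(x)|e^{a\cdot(x-w)}\big]\le e^{7k+2\sum_iv_ia_i^2}\,\|\Phi\|_w .$$

*(b) If $w'\in\mathbb C^N$, $\delta\ge0$ and $|w_i'-w_i|\le\delta v_i$ for all $i$, then*
$$|\Phi(w')|\le\big[C(1+\delta+\delta\sigma/\sqrt k)\big]^k\,\|\Phi\|_w .$$

*(c) If $\Phi(x)\ge0$ whenever $|x|\ge|w|-11\max(k,\sigma\sqrt k)$, then $\Phi(w)\ge\|\Phi\|_w/2$.*

Part (c) will give the order of the threshold. For its constant we need a quadrature rule whose nodes do not extend far to the left.

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there are $\eta,K_1>0$ with the following property. For every $k\ge1$ there are an integer $l\in[k,2k]$ with $l+1\ge(1+\eta)k$ and a random variable $U$ with*
$$U\ge-\xi_k-\varepsilon\sqrt k/2,\qquad |U|\le K_1\sqrt k,$$
*such that every real polynomial $q$ of degree at most $l$ satisfies*
$$Eq(U)=Eq(G),\qquad E|q(U)|\ge K_1^{-k}\max_{|y|\le\sqrt k}|q(y)| .$$

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there are $K,D\ge2$ with the following property. Let $w\in[0,1]^N$ have $\sigma^2\ge Dk$, and let $\Phi$ be real and multilinear of degree at most $k$. If $\Phi(x)\ge0$ whenever*
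$$|x|\ge|w|-(\xi_k+\varepsilon\sqrt k)\sigma,$$
*then $\Phi(w)\ge K^{-k}\|\Phi\|_w$.*

The next lemma carries such inequalities from independent bits to the batch.

**Lemma 4.** *For each $K\ge1$ there is an $L$ with the following property. Let $n\ge4k$ and $\max_ip_i<1/n$, and let $\Phi\in\mathcal F$ be nonzero. If $\Phi(w)\ge K^{-k}\|\Phi\|_w$ for all $w\in[0,1]^N$ with $n-Lk\le|w|\le n$, then $E\Phi(S)>0$.*

**Theorem 2.** *There are an absolute constant $C_0$ and, for each $\varepsilon\in(0,1)$, a number $\delta_\varepsilon>0$ with the following property. Suppose that $\max_ip_i<1/n$, where either*

*(a) $n=M+C_0\sqrt{kM}$, or*

*(b) $k\le\delta_\varepsilon M$ and $n=M+\xi_k\sqrt M+\varepsilon\sqrt{kM}$.*

*Then there is a $\pi_0=\pi_0(p,M,k)>0$ such that*
$$R(\pi)=H'-H_{\max}(\pi)\qquad\text{for }0\le\pi\le\pi_0 .$$

### C. Necessary Conditions

There are two obstructions to tightness. The first is linear: on too few objects, the $M$-sets do not span all laws of $k$-sets.

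The second appears when some objects are equally popular and the remaining mass is spread thinly. Tightness then prescribes the first $k$ moments of the number of popular objects left out of $B$. These moments are nearly Gaussian. No nonnegative variable can have them unless the mean is at least about $\xi_k$ standard deviations.

**Theorem 3.** *For all $1\le k<M$, we have $n^*(M,k)\ge M+k-1$. Moreover, as $k/M\to0$,*
$$n^*(M,k)\ge M+\xi_k\sqrt M-o(\sqrt{kM}).$$

## IV. Performance Analysis

### A. One Requested Object ($k=1$)

By Lemma 1, $p$ is tight exactly when some random $M$-set contains each object $i$ with probability $Mp_i$. Systematic sampling [16] provides such a set whenever $\max_ip_i\le1/M$, and this condition is clearly necessary. This is the known case $n^*(M,1)=M$.

### B. Several Requested Objects ($2\le k<M$)

*1) The unique case:* Theorems 2 and 3 together give the main result.

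**Theorem 4.** *As $k/M\to0$, with $k$ fixed or growing,*
$$n^*(M,k)=M+\xi_k\sqrt M+o(\sqrt{kM}).$$
*There are also absolute constants $c_0,C_0>0$ such that, for all $3\le k<M$,*
$$M+c_0\sqrt{kM}\le n^*(M,k)\le M+C_0\sqrt{kM}.$$

The coefficient increases at every second value of $k$:

| $k$ | $1,2$ | $3,4$ | $5,6$ | $7,8$ | $k\to\infty$ |
|---|---|---|---|---|---|
| $\xi_k$ | $0$ | $1$ | $\sqrt3$ | $\sqrt{3+\sqrt6}$ | $\sim\sqrt{2k}$ |

The reduction to a single request cannot detect this effect. If $\max_ip_i\le1/M$, every ordered batch has probability at most $1/(M)_k$, so every batch has probability at most $1/M'$. By Section IV-A, an algorithm free to select *any* $M'$ batches could then attain (1) at zero error. The excess $n^*-M$ therefore comes entirely from having to select objects.

*2) The repeated case:* Here, as in [1], $S$ is the multiset of $k$ independent draws, and $M'=\binom{M+k-1}{k}$. There is no threshold in this case.

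**Theorem 5.** *In the repeated case with $2\le k<M$, every $p$ has $R(0)>H(S)-\log\binom{M+k-1}{k}$.*

## V. Applications

### A. Cache System with Hints

Suppose that a server knows a sequence of independent batches in advance and sends block-coded hints to a proxy. The proxy loads $M$ pages before each batch. By the rate-distortion theorem [17], $R(\pi)$ is the least rate of hints that keeps the asymptotic fraction of incompletely served batches at most $\pi$. Under the conditions of Theorem 2 and for small $\pi$, this rate is exactly $H'-H_{\max}(\pi)$.

### B. Hiding Requests among Decoys

A user may conceal a batch by adding $M-k$ decoy pages. An observer who knows $p$ and the user's rule should then find all $\binom Mk$ candidate batches equally likely. By Lemma 1, such a rule exists exactly when $p$ is tight. For three requests, a fixed $\varepsilon\in(0,1)$ and large $M$, it exists whenever all popularities are below $1/(M+(1+\varepsilon)\sqrt M)$. This guarantee fails if $1+\varepsilon$ is replaced by $1-\varepsilon$.

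## VI. Conclusion

We have studied how flat a popularity distribution must be to guarantee that the entropy bound for $k$ distinct requests is attained. The threshold exceeds $M$ by order $\sqrt{kM}$ for all $3\le k<M$. When $k=o(M)$, the leading term of this excess is given by a Hermite zero.

Several questions remain. We have not found the constant when $k$ is proportional to $M$. For $k=2$ we know only that $1\le n^*-M=o(\sqrt M)$. Our existence proof uses duality, and it gives neither an efficient selection rule nor an estimate of $\pi_0$.

## Appendix: Proofs of Lemmas and Theorems

We use one elementary bound repeatedly. If $P$ is a polynomial of degree at most $j$ with coefficients in a normed space, and $0<u_0\le1$, then
$$\|P(1)\|\le(2e/u_0)^j\max_{0\le u\le u_0}\|P(u)\|. \tag{2}$$
To see this, interpolate at the points $iu_0/j$, $0\le i\le j$. The absolute values of the Lagrange coefficients at $1$ sum to at most $(j/u_0)^j2^j/j!$.

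### A. Proof of Lemma 1

By data processing we may take $V=B$, so the minimum defining $R$ exists. At zero error, $H(S\mid B)\le\log M'$. Equality holds exactly when $S$ is conditionally uniform on the $k$-subsets of $B$. Thus (i) and (ii) are equivalent.

Let $u_B$ be the indicator of the family of $k$-subsets of $B$. Condition (ii) says that the law of $S$ lies in the cone generated by the $u_B$. The inner product of $u_B$ with the coefficient vector of $\Phi$ is $\Phi(B)$. Farkas' lemma therefore shows that (ii) and (iii) are equivalent.

Suppose that the inequalities are strict. The unit sphere of $\mathcal F$ is compact, so they persist when a small $\lambda>0$ is subtracted from each of the $N'$ batch probabilities. The law of $S$ is then a mixture of the laws $(1-N'\lambda)u_B/M'+\lambda$. With $\lambda=\pi/(N'-M')$, each of these has error probability $\pi$ and entropy $H_{\max}(\pi)$. ∎

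### B. Proof of Lemma 2

If $\|\Phi\|_w=0$, then $\Phi$ vanishes whenever the coordinates with $v_i=0$ agree with $w$, and all claims hold. So let $\|\Phi\|_w=1$. Write $e_b=e^{b\cdot(x-w)}$.

*(a)* Put $\nu=\sum_iv_ia_i^2$. Let $\Gamma$ be the maximum of $E_w[|\Phi|e_b]$ over all real $b$ with $|b_i|\le|a_i|$. For such $b$ we have $1\le E_we_b\le e^\nu$, by Jensen's inequality and the bound $e^y\le1+y+y^2$ on $[-1,1]$.

Let $\mathsf T_\rho$ be the Markov operator that keeps each bit with probability $\rho$ and otherwise resamples it. It is self-adjoint, and $\mathsf T_\rho\Phi(x)=\Phi(w+\rho(x-w))$ has degree at most $k$ in $\rho$. Applying (2) in the norm $E_w[|\cdot|\,e_b]$ gives
$$E_w[|\Phi|e_b]\le(8e)^k\max_{0\le\rho\le1/4}E_w[|\Phi|\,\mathsf T_\rho e_b].$$

The function $\mathsf T_\rho e_b$ is a product over coordinates. Hence $\mathsf T_\rho e_b=\kappa e_{b'}$ for a constant $\kappa$, where
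$$e^{b_i'}=\frac{\rho e^{b_i}+(1-\rho)E_we^{b_ix_i}}{\rho+(1-\rho)E_we^{b_ix_i}} .$$
The numerator and denominator are both at least $\min(1,e^{b_i})$, and they differ by $\rho|e^{b_i}-1|$. So $|b_i'|\le\rho(e^{|b_i|}-1)\le|b_i|/2$. Also $\kappa\le\kappa E_we_{b'}=E_we_b\le e^\nu$.

By Cauchy–Schwarz, $E_w[|\Phi|e_{b'}]\le(E_w[|\Phi|e_{2b'}])^{1/2}\le\sqrt\Gamma$. Therefore $\Gamma\le(8e)^ke^\nu\sqrt\Gamma$. Since $(8e)^2<e^7$, this proves (a).

*(b)* Write $w_i'-w_i=c_iv_i$ with $|c_i|\le\delta$. By multilinearity,
$$\Phi(w+u(w'-w))=E_w\Big[\Phi(x)\prod_i\big(1+uc_i(x_i-w_i)\big)\Big].$$
We have $|1+y|\le e^{\operatorname{Re}y+|y|^2/2}$ and $(x_i-w_i)^2=v_i+(1-2w_i)(x_i-w_i)$. So the product has modulus at most $e^{u^2\delta^2\sigma^2/2}e_a$, where
$$a_i=u\operatorname{Re}c_i+u^2|c_i|^2(1-2w_i)/2 .$$

Let $u_0=1/[2(1+\delta+\delta\sigma/\sqrt k)]$. For $0\le u\le u_0$ we have $|a_i|\le2u\delta\le1$ and $u\delta\sigma\le\sqrt k/2$. Part (a) gives $|\Phi(w+u(w'-w))|\le e^{10k}$. Now apply (2).

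*(c)* Use (a) with every $a_i=-k/\max(k,\sigma\sqrt k)$. Wherever $\Phi<0$ we have $e_a\ge e^{11k}$. Hence $E_w[|\Phi|;\Phi<0]\le e^{7k+2k-11k}<1/4$, and $\Phi(w)\ge1/2$. ∎

### C. Proof of Lemma 3

We first find a variable $U_1\ge-\xi_k-\varepsilon\sqrt k/4$ with $|U_1|=O_\varepsilon(\sqrt k)$ and Gaussian moments up to order $l$.

For $k\ge k_0(\varepsilon)$, take $l=\lfloor(1+\varepsilon/4)k\rfloor$ and the Gauss rule with $\lfloor l/2\rfloor+1$ points. Its nodes have modulus at most $\sqrt{2k}(1+\varepsilon/8)+2$. Since $\xi_k\sim\sqrt{2k}$, this is at most $\xi_k+\varepsilon\sqrt k/4$ when $k_0$ is large.

For each of the finitely many $k<k_0$, take $l=k$ and $r=\lceil k/2\rceil$. Consider the symmetric tridiagonal matrix of size $r+1$ with off-diagonal entries $\sqrt1,\dots,\sqrt r$ and diagonal $(0,\dots,0,\lambda)$. Let $U_1$ follow its spectral measure at the first basis vector. The moments up to order $2r$ do not involve $\lambda$. They are Gaussian, because $\lambda=0$ gives the $(r+1)$-point Gauss rule. As $\lambda\to+\infty$, the least eigenvalue tends to that of the leading $r\times r$ block, which is $-\xi_k$. So a large $\lambda$ works.

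In both cases we may take $\eta=\min(\varepsilon/4,1/k_0)$.

Now let $U_2$ independently follow the $(l+1)$-point Gauss rule, so that $|U_2|\le4\sqrt k$. Put $\beta=\varepsilon/16$ and $U=\sqrt{1-\beta^2}\,U_1+\beta U_2$. This variable has the required range and moments.

Every polynomial $Q$ of degree at most $l$ satisfies
$$Q(y)=\sum_{j\le l}E[Q(U_2)\mathrm{He}_j(U_2)]\,\mathrm{He}_j(y)/j! .$$
By (H1), $|Q(y)|\le(l+1)e^{4k+y^2/4}E|Q(U_2)|$. Apply this, given $U_1$, to $Q(y)=q(\sqrt{1-\beta^2}\,U_1+\beta y)$. Every argument of $q$ in $[-\sqrt k,\sqrt k]$ corresponds to some $y=O_\varepsilon(\sqrt k)$. This gives the last inequality of the lemma. ∎

### D. Proof of Theorem 1

Assume $\|\Phi\|_w=1$, and take $\eta,K_1,l,U$ from Lemma 3. We choose, in this order, a small $\tau>0$, a number $\rho\in(1/2,1)$ close to $1$, a large $r_0\ge44$, and a large $D$. All depend only on $\varepsilon$. Put
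$$Z=\frac{|x|-|w|}{\sigma},\qquad\Lambda=(\sigma/\sqrt k)^{1/3}\ge D^{1/6},\qquad f(s)=E_w\big[\Phi(x)e^{sZ-s^2/2}\big]=\sum_jc_js^j .$$

*Step 1: $f$ is nearly a polynomial of degree $l$.* For complex $s$ with $|s|\le\Lambda\sqrt k=\sigma/\Lambda^2$,
$$f(s)=e^{-s^2/2}E_w[e^{sZ}]\,\Phi(w^s),\qquad w_i^s=\frac{w_ie^{s/\sigma}}{1-w_i+w_ie^{s/\sigma}} . \tag{3}$$
Here $|w_i^s-w_i|\le2|s|v_i/\sigma$. For small complex $u$,
$$\log(1-w_i+w_ie^u)=w_iu+v_iu^2/2+O(v_i|u|^3).$$
Hence $|e^{-s^2/2}E_we^{sZ}|\le e^{C|s|^3/\sigma}\le e^{Ck}$. Lemma 2(b) now gives $|f(s)|\le[C(1+|s|/\sqrt k)]^k$.

Cauchy's estimates at the radii $\sqrt k$ and $\Lambda\sqrt k$ yield
$$|c_j|\le C^kk^{-j/2}\min(1,\Lambda^{k-j}). \tag{4}$$
Let $f_l(s)=\sum_{j\le l}c_js^j$. Since $(1+\eta)k\le l+1\le3k$, for large $D$ we obtain
$$|f(s)-f_l(s)|\le2(Cr_0^3\Lambda^{-\eta})^k\le\tau^k\qquad\text{for }|s|\le r_0\sqrt k. \tag{5}$$

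*Step 2: reduction to one variable.* Put $\beta=\sqrt{1-\rho^2}$ and
$$g(y)=E_w\Big[\Phi(x)\,\frac1\beta\,\varphi\Big(\frac{y-\rho Z}{\beta}\Big)\Big],\qquad q(y)=\sum_{j\le l}c_j\rho^j\,\mathrm{He}_j(y).$$
The Fourier transforms of $g$ and $q\varphi$ are $e^{-u^2/2}f(\mathrm i\rho u)$ and $e^{-u^2/2}f_l(\mathrm i\rho u)$, respectively. The first has modulus at most $e^{-\beta^2u^2/2}$, because $\|\Phi\|_w=1$. The second has modulus at most $C^ke^{-u^2/4}$, by (4).

For large $r_0$, each modulus has integral at most $\tau^k$ over $|u|>r_0\sqrt k$. Fourier inversion and (5) then give $|g(y)-q(y)\varphi(y)|\le\tau^k$ for all real $y$.

Let $y\ge-\xi_k-\varepsilon\sqrt k/2$. If $\Phi(x)<0$, then $Z<-\xi_k-\varepsilon\sqrt k$. This implies $y-\rho Z\ge\varepsilon\sqrt k/4$, provided $1-\rho\le\varepsilon/12$. For $\rho$ close enough to $1$, it follows that
$$g(y)\ge-\beta^{-1}e^{-\varepsilon^2k/(32\beta^2)}\ge-\tau^k .$$
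Consequently
$$q(U)\ge-2\tau^k/\varphi(K_1\sqrt k). \tag{6}$$

*Step 3: $q$ is not too small.* Take $s=44\sqrt k$ and $w'=w^s$. For large $D$, we have $|w'|-|w|\ge22\sigma\sqrt k$, and the total variance at $w'$ is at most $4\sigma^2$. Since $\Phi(x)\ge0$ for $|x|\ge|w|$, Lemma 2(c) gives $\Phi(w')\ge\|\Phi\|_{w'}/2$.

Put every $a_i=-s/\sigma$. The law of the bits under $w$ has density $e^{a\cdot(x-w')}/E_{w'}e^{a\cdot(x-w')}$ with respect to their law under $w'$. The denominator is at least $1$. So Lemma 2(a), applied at $w'$, gives $1\le e^{7k+8s^2}\|\Phi\|_{w'}$.

By (3) and $E_we^{sZ}\ge1$, we get $f(s)\ge C^{-k}$. For small $\tau$, (5) then gives
$$Eq(G+s/\rho)=f_l(s)\ge C^{-k},$$
where we used $E\,\mathrm{He}_j(G+t)=t^j$. On the other hand, (2) gives
$$|q(t)|\le\big[2e(1+|t|/\sqrt k)\big]^{2k}\max_{|y|\le\sqrt k}|q(y)| .$$
At $t=G+s/\rho$, the first factor on the right has mean at most $C^k$. Therefore $\max_{|y|\le\sqrt k}|q(y)|\ge C^{-k}$.

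*Step 4: conclusion.* By Lemma 3 and (6),
$$\Phi(w)=f(0)=Eq(G)=Eq(U)\ge(CK_1)^{-k}-4\tau^k/\varphi(K_1\sqrt k).$$
Neither $C$ nor $K_1$ depends on $\tau$. For small $\tau$, the right side is at least $(2CK_1)^{-k}$. ∎

### E. Proof of Lemma 4

Give the objects independent exponential clocks with rates $p_i$. Then $S$ is the set of the first $k$ objects to ring. Let $J$ be the next object to ring, and let $T$ be its time. For a $k$-set $S_0$ and $j\notin S_0$,
$$\Pr\{S=S_0,\,J=j,\,T\in dt\}=p_je^{-t}(e^{t/n}-1)^k\prod_{i\in S_0}w_i(t)\,dt,\qquad w_i(t)=\frac{e^{tp_i}-1}{e^{t/n}-1}. \tag{7}$$
When $p_i\le1/n$, convexity and the inequality $y/(e^y-1)\ge1-y/2$ give
$$(n-t/2)p_i\le w_i(t)\le np_i . \tag{8}$$

Let $w^{(j)}(t)$ be $w(t)$ with its $j$th coordinate set to zero. By (7),
$$E\Phi(S)=\sum_jp_j\int_0^\infty F_j(t)\,dt,\qquad F_j(t)=e^{-t}(e^{t/n}-1)^k\,\Phi(w^{(j)}(t)).$$
Take $L\ge9$. For $t\le Lk$, (8) gives $n-Lk\le|w^{(j)}(t)|\le n$, so $F_j(t)\ge0$.

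It remains to control larger $t$. The odds
$$\frac{w_i(t)}{1-w_i(t)}=\frac{\int_0^{p_i}e^{-tu}\,du}{\int_0^{1/n-p_i}e^{tu}\,du}$$
have logarithmic derivative in $[-1/n,0]$. So for $s\in[k,k+1]$ and $t\ge Lk$,
$$|w_i(t)-w_i(s)|\le\delta\,w_i(s)(1-w_i(s)),\qquad\delta=e^{t/n}-1 .$$

Apply Lemma 2(b) at $w^{(j)}(s)$, where $\sigma^2\le n$. We have
$$1+\delta+\delta\sqrt{n/k}\le e^{t/n}(1+t/k),\qquad\frac{e^{t/n}-1}{e^{s/n}-1}\le e^{t/n}\,\frac tk .$$
Together with the hypothesis at $w^{(j)}(s)$, these give
$$|F_j(t)|\le e^{-t+2kt/n}\big[CK(1+t/k)^2\big]^kF_j(s)\le e^{-t/4}F_j(s).$$
The last step uses $n\ge4k$, and holds when $L$ is large in terms of $K$.

Integrating in $t$ and averaging in $s$, we get $\int_{Lk}^\infty|F_j|\le\frac12\int_k^{k+1}F_j$. Hence
$$\int_0^\infty F_j\ge\frac12\int_k^{k+1}F_j\ge0 .$$
Finally, choose a $k$-set $S_0$ with $\Phi(S_0)\ne0$, and choose $j\notin S_0$. Every $w_i(s)$ lies in $(0,1)$, so $\|\Phi\|_{w^{(j)}(s)}>0$. For this $j$ the integral is positive. ∎

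### F. Proof of Theorem 2

By Lemma 1, it suffices to check the hypothesis of Lemma 4 for each nonzero $\Phi\in\mathcal F$. Such a $\Phi$ is nonnegative whenever $|x|\ge M$. Let $n-Lk\le|w|\le n$, so that $\sigma^2\le n$.

*(a)* Take $K=2$ and the corresponding $L$. For large $C_0$, we have $n\ge4k$ and
$$|w|-M\ge(C_0-L)\sqrt{kM}\ge11\sqrt{(1+C_0)kM}\ge11\sqrt{kn}.$$
So Lemma 2(c) applies.

*(b)* Take $K,D$ from Theorem 1 for $\varepsilon/3$, and the corresponding $L$. For small $k/M$, we have $n\ge4k$ and
$$|w|-M\ge\xi_k\sqrt M+\tfrac23\varepsilon\sqrt{kM}\ge\max\big\{(\xi_k+\varepsilon\sqrt k/3)\sqrt n,\ 11\sqrt D\,k\big\}.$$
Theorem 1 applies if $\sigma^2\ge Dk$, and Lemma 2(c) applies otherwise. ∎

### G. Proof of Theorem 3

*Step 1: the linear obstruction.* Let $k\ge2$, $N=M+k-1$ and $\Phi=\prod_{j\le k}(x_{2j-1}-x_{2j})$. Every $M$-set omits only $k-1$ objects, so it contains one of the $k$ pairs. Thus $\pm\Phi\in\mathcal F$, and tightness forces $E\Phi(S)=0$.

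This expectation is a rational function of $p$. It tends to $1$ as $p$ approaches the uniform law on $\{1,3,\dots,2k-1\}$. It is therefore nonzero on a dense set, which contains points arbitrarily close to the uniform law on $A$. Hence $n^*\ge M+k-1$. For $k=1$ this bound holds by definition.

*Step 2: a two-level distribution.* For the second claim, we may pass to a sequence with $k/M\to0$ along which $k$ is constant or tends to infinity. Since $\xi_1=\xi_2=0$, we may assume $k\ge3$.

Fix $\theta\in(0,1)$. For a number $a\in(0,2\sqrt k]$ to be chosen, put
$$h=\lceil\theta M\rceil,\qquad\sigma=\sqrt{M-h},\qquad b=h\sigma/M,\qquad n=M+a\sigma .$$
Take $h$ *heavy* objects of probability $1/n$, and let $M^2$ *light* objects share the remaining mass equally. We assume that $p$ is tight and derive a contradiction for large $M$. This will show that $n^*\ge n$.

Use the clocks of (7). Form a *pool* by adding to $S$ each object $i\notin S\cup\{J\}$, independently with probability $w_i(T)$. By (7), given $J$, $T$ and the pool, $S$ is a uniform $k$-subset of the pool.

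Let $m$ be the size of the pool, and let $\iota$ be the indicator that $J$ is heavy. Heavy objects have $w_i=1$, so the pool contains exactly $h'=h-\iota$ of them. Put $Z=(m-n)/\sigma$. We claim that, uniformly for real $s=O(\sqrt k)$,
$$Ee^{sZ}=e^{s^2/2+o(k)} . \tag{9}$$

Given $(S,J,T)$, the size $m$ is $h+O(k)$ plus a binomial variable. By (8), this variable has success probability $O(1/M)$ and mean $n-h+O(T+k)$. Since $s/\sigma\to0$ and $n-h\sim\sigma^2$, expanding its generating function gives
$$\log E[e^{sZ}\mid S,J,T]=s^2/2+o(1)(k+T).$$
The time $T$ is a sum of $k+1$ waiting times, each conditionally exponential with rate at least $1-k/n\ge1/2$. So $Ee^{\pm o(1)T}=e^{o(k)}$, which proves (9).

*Step 3: the prescribed moments.* Let $B$ be the random $M$-set of Lemma 1(ii), and let $Y\ge0$ count the heavy objects outside $B$. Define a linear functional $\mathcal L$, depending on $(m,\iota)$, on polynomials in $y$ of degree at most $k$ by
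$$\mathcal L\,(y-\iota)_j=\frac{(h')_j\,(m-M)_j}{(m)_j},\qquad0\le j\le k. \tag{10}$$

If $m\ge M$, then $\mathcal Lg=E[g(\hat Y)\mid m,\iota]$, where $\hat Y$ counts the heavy objects outside a uniform $M$-subset of the pool. In that case
$$\mathcal L\,(h-y)_j=(h')_j(M)_j/(m)_j .$$
Both sides are rational functions of $m$, so this identity holds for all $m\ge k$.

Let $X$ count the heavy objects in $S$. The batch is a uniform subset both of $B$ and of the pool. Therefore
$$\frac{E(h-Y)_j}{(M)_j}=\frac{E(X)_j}{(k)_j}=E\,\frac{(h')_j}{(m)_j},\qquad0\le j\le k.$$
It follows that
$$Eg(Y)=E\,\mathcal Lg\qquad\text{whenever }\deg g\le k. \tag{11}$$

*Step 4: constant $k$.* Fix $a<\xi_k$. By (9), $Z$ converges to $G$ in law and in all moments. The ratio $(h')_j/(m)_j$ is at most $1$ and tends to $\theta^j$ in probability. Since $b\to\infty$, (10) and (11) give $E(Y/b)^j\to E(a+G)^j$ for $j\le k$.

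Let $r=\lceil k/2\rceil$ and $q(z)=\mathrm{He}_r(z)/(z+\xi_k)$. This polynomial has degree $r-1$, so it is orthogonal to $\mathrm{He}_r$. As $2r-1\le k$,
$$0\le E\big[(Y/b)\,q(Y/b-a)^2\big]\longrightarrow E[(a+G)q(G)^2]=(a-\xi_k)\,Eq(G)^2<0 .$$
This is the contradiction. Letting $a\uparrow\xi_k$ and $\theta\downarrow0$ proves the claim for constant $k$.

*Step 5: a test polynomial for $k\to\infty$.* Fix $\alpha\in(0,2)$. Put $d=\lfloor(k-1)/2\rfloor$ and $a=\alpha\sqrt d$. Let $z_1,\dots,z_d$ be the zeros of $\mathrm{He}_d$, and define
$$q(y)=\prod_i\Big(|z_i+a|-\frac{y-k}b\Big),\qquad g(y)=\frac yb\,q(y)^2,\qquad Q(t)=\prod_i(|z_i+a|+t)^2 .$$
Then $\deg g\le k$ and $g(Y)\ge0$. We will show that $E\,\mathcal Lg<0$, contradicting (11).

By (H3) and Stirling's formula, there is a $\kappa=\kappa(\alpha)>0$ such that
$$Q(t)\le d!\,e^{a^2/2+o(k)}\qquad\text{if }0\le t=o(\sqrt d), \tag{12}$$
$$Q(t)\ge d!\,e^{(2+\kappa)d+o(k)}\qquad\text{if }t\ge(2-\alpha-o(1))\sqrt d. \tag{13}$$
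For (12), integrate $\log(|u+\alpha|+\delta)$ against $\mu$ and let $\delta\downarrow0$. For (13), note that $|u+\alpha|+2-\alpha\ge u+2$, strictly when $u<-\alpha$, and that $\int\log(u+2)\,d\mu=1/2$.

*Step 6: the contribution of $m\ge M$.* Put $\hat z=(\hat Y-k)/b-a$. A hypergeometric moment generating function is at most the corresponding binomial one [18, Thm. 4]. Hence, for real $u$,
$$E\big[e^{u(\hat Y-\iota)}\mid m,\iota\big]\le\exp\big\{(e^u-1)h'(m-M)/m\big\}.$$
Moreover,
$$(1-o(1))\,b\,\big(a+\min(Z,0)\big)\le h'(m-M)/m\le b(a+Z).$$
Take $u=s/b$ with $s=O(\sqrt k)$. These bounds give $E[e^{s\hat z}\mid m,\iota]\le e^{o(k)}(1+e^{s'Z})$ for a nonrandom $s'=(1+o(1))s$. By (9),
$$E[e^{s\hat z};\,m\ge M]\le e^{s^2/2+o(k)} . \tag{14}$$

If $\hat Y\ge k$, then $\hat z+a\ge0$. The reverse triangle inequality, applied to each factor, gives $|q(\hat Y)|\le|\mathrm{He}_d(\hat z)|$. Also $\hat Y/b\le e^{\hat Y/b}=e^{\hat z+o(k)}$. Cauchy's formula and Cauchy–Schwarz give
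$$\mathrm{He}_d(z)^2\le(d!)^2d^{-d}\operatorname*{avg}_{|s|=\sqrt d}e^{2z\operatorname{Re}s-\operatorname{Re}(s^2)} .$$
Now use (14) and the identity $2(\operatorname{Re}s)^2-\operatorname{Re}(s^2)=d$. This case contributes at most $(d!)^2d^{-d}e^{d+o(k)}=d!\,e^{o(k)}$ to $E\,\mathcal Lg$.

If $\hat Y<k$, then $\hat z<-a$. By (14), this has probability at most $e^{-a^2/2+o(k)}$. Here $g(\hat Y)\le(k/b)Q(k/b)$, and $k/b=o(\sqrt d)$. By (12), this case also contributes at most $d!\,e^{o(k)}$.

*Step 7: the contribution of $m<M$.* Put $\omega=M-m$, $\gamma=(h-k)\omega/M$ and $P_j(y)=(-1)^j(y-\iota)_j$. By (10), $\mathcal LP_j>0$, and for $j<k$,
$$\gamma\le\frac{\mathcal LP_{j+1}}{\mathcal LP_j}=\frac{(h'-j)(\omega+j)}{m-j}\le\omega+k .$$
For any constant $c$ we have the recurrence
$$(c-y)P_j=(c-\iota-j)P_j+P_{j+1}.$$

The polynomial $b^{2d}q^2$ is a product of $2d$ factors $c-y$ with $c=k+b|z_i+a|$. Multiply them in one at a time, starting from $P_0=1$. Since $\iota+j\le k$, all coefficients in the basis $(P_j)$ stay nonnegative. Each factor multiplies the value of $\mathcal L$ by a number between $b|z_i+a|+\gamma$ and $b|z_i+a|+\omega+2k$. Using the recurrence once more, with $c=0$, we obtain
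$$Q(\gamma/b)\le\mathcal Lq^2\le Q\Big(\frac{\omega+2k}b\Big),\qquad\mathcal Lg\le\frac{k-\gamma}b\,\mathcal Lq^2 .$$

Thus $\mathcal Lg$ can be positive only when $\gamma<k$, and then $\omega=O(k)$. By (9), $\Pr\{m<M\}=\Pr\{Z<-a\}\le e^{-a^2/2+o(k)}$. So, by (12), the positive values contribute at most $d!\,e^{o(k)}$.

On the event $Z\le-2\sqrt d$, we have $\gamma/b\ge(2-\alpha-o(1))\sqrt d$. There (13) gives $\mathcal Lg\le-d!\,e^{(2+\kappa)d+o(k)}$. By (9) and the Gärtner–Ellis theorem [19, Thm. 2.3.6], $Z/\sqrt d$ obeys a large deviation principle with speed $d$ and rate function $u^2/2$. This event therefore has probability $e^{-2d+o(k)}$.

Adding all contributions,
$$E\,\mathcal Lg\le d!\,\big(e^{o(k)}-e^{\kappa d+o(k)}\big)<0 .$$
Hence $n^*\ge M+\alpha\sqrt{d(M-h)}$ for large $M$. Let $\alpha\uparrow2$ and $\theta\downarrow0$, and recall that $\xi_k\sim\sqrt{2k}\sim2\sqrt d$. ∎

### H. Proof of Theorem 4

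The asymptotic formula and the upper bound follow from Theorems 2 and 3. The ratio $\xi_k/\sqrt k$ is bounded away from zero for $k\ge3$. So the formula gives the lower bound when $k\le\delta M$, for some absolute $\delta>0$. When $k>\delta M$, Theorem 3 gives $n^*-M\ge k-1\ge\frac23\sqrt{\delta kM}$. ∎

### I. Proof of Theorem 5

As in Lemma 1, equality would make $S$, given $B$, uniform on the $k$-multisets from $B$. This uniform law arises from $k$ independent draws from a vector $\tilde p$ chosen uniformly on the probability simplex over $B$.

Put the elements of $S$ in random order, and compare the laws of the first two under the two descriptions of $S$. We get $E\tilde p_i=p_i$ and $E\tilde p_i^2=p_i^2$ for all $i$. So $\tilde p$ is constant, which is impossible because $M\ge2$. ∎
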